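# Subset-of-signals regression when the variances are chosen after the covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

In the subset-of-signals model for linear regression, $n$ responses carry independent Gaussian errors with unknown variances, at least $m$ of which are at most 1. Known rates require the reliable samples to be selected independently of the covariates, or to be representative of them. We study what remains possible when the variances are chosen after the covariates are seen.

For standard Gaussian covariates in dimension $d\le n$, we prove that the minimax Euclidean error is
$$\Omega\left(\frac{n}{m^{3/2}}+\Big(\frac{nd^3}{m^4}\Big)^{1/6}\right).$$
For $d\ge2$, the same bound holds on every fixed design of average squared norm at most $d$. For Gaussian covariates and $m\ge\widetilde\Omega(d^{3/4}n^{1/4})$, a polynomial-time algorithm matches the bound up to logarithms, given $m$ and the promise that the target has norm at most $2^n$.

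Dependence on the covariates thus costs an additive term that does not grow with the dimension. For fixed $d$, it moves the threshold for sub-constant error from $m\approx n^{1/4}$ to $m\approx n^{2/3}$, while L1 and Huber regression need $m\gtrsim n^{5/6}$.

## 1 Introduction

The accuracy of a measurement often depends on what is being measured. A sensor may be precise only near its calibration point, and an annotator may be dependable only on familiar inputs. This is the usual meaning of heteroskedasticity in statistics [White, 1980]: in the model
$$y_i=\langle x_i,\beta^*\rangle+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\sigma_i^2),\tag{1}$$
the noise level $\sigma_i$ varies with $x_i$.

The *subset-of-signals* model assumes only that an unknown set $S$ of $m$ samples has $\sigma_i\le1$. For estimating a mean on the line, sub-constant error becomes possible at $m\approx n^{1/4}$ [Liang and Yuan, 2020, Compton and Valiant, 2024]. For regression with covariates of norm about $\sqrt d$, Chaudhary et al. [2026] proved that L1 regression and iterative truncation have error $\widetilde O(\sqrt{nd}/m)$. For i.i.d. well-conditioned sub-Gaussian covariates, Compton and Schramm [2026] obtained $\widetilde O((nd^3/m^4)^{1/6})$ when $m\ge\widetilde\Omega(d^{3/4}n^{1/4})$, with a nearly matching lower bound.

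Each of these regression results restricts how reliability may depend on the covariates. Compton and Schramm take the errors to be independent of the covariates. Chaudhary et al. fix $S$ before the covariates are drawn in their L1 analysis. For iterative truncation, they require the second-moment matrix on $S$ to dominate a constant multiple of the overall one.

We ask how far these guarantees extend once this restriction is removed. The obstruction is that all reliable samples can lie in a thin slab. We show that every design in dimension at least two contains such a slab, and that it harms L1 regression polynomially more than it harms the best estimator. We then show that, for Gaussian designs in the range of $m$ above, a single slab is the only additional obstruction, up to logarithms.

### 1.1 Our Results

**Setup and Notation.** Throughout, $1\le m,d\le n$. A vector $\sigma\in[0,\infty)^n$ is *admissible* if at least $m$ of its entries are at most 1. An adversary sees $x_1,\dots,x_n\in\mathbb R^d$ and picks an admissible $\sigma$, possibly at random. The errors in (1) are then drawn independently, and the estimator receives the pairs $(x_i,y_i)$.

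Our covariates have norm about $\sqrt d$. To pass to the unit-ball convention of Chaudhary et al., multiply all errors by $\sqrt d$. Define
$$R:=\frac{n}{m^{3/2}}+\Big(\frac{nd^3}{m^4}\Big)^{1/6}.$$

**A Lower Bound for Every Design.** Our first result applies to all estimators, including randomized and inefficient ones.

**Theorem 1.1.** *There is an absolute constant $c>0$ with the following property. Suppose that either*

*(a) $d\ge2$ and the design is fixed, with $\sum_i\|x_i\|^2\le nd$, or*

*(b) the $x_i$ are i.i.d. $\mathcal N(0,I_d)$.*

*Then for every estimator there are a nonrandom $\beta^*$ of norm $O(R)$ and an adversary such that $\|\hat\beta-\beta^*\|\ge cR$ with probability at least $1/4$. The bound $cn/m^{3/2}$ holds even if the estimator is told $\sigma$.*

**Convex Losses.** The next result covers L1 regression. It also covers Huber regression at every threshold, whose solutions are the fixed points of iterative truncation.

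**Theorem 1.2.** *There is an absolute constant $c>0$ with the following property. Let $\rho:\mathbb R\to\mathbb R$ be even, convex, Lipschitz and nonconstant. Let the $x_i$ be i.i.d. $\mathcal N(0,I_d)$, with $d\le c(n/m)^3$. There is an adversary for which, with probability at least $3/4$, every minimizer $\hat\beta$ of $\sum_i\rho(y_i-\langle x_i,\beta\rangle)$ satisfies*
$$\|\hat\beta-\beta^*\|\ge c\,\frac{n^{5/2}}{m^3}.$$
*If also $m\le cn^{3/4}$, the right side can be replaced by any prescribed number.*

**A Matching Algorithm.** For $\kappa\ge1$, call a distribution $\mathcal D$ on $\mathbb R^d$ *$\kappa$-regular* if:

- $\mathbb E\exp(\langle u,x\rangle^2/\kappa^2)\le2$ for every unit vector $u$;
- its projection onto each $j$-dimensional subspace has density at most $\kappa^j$, for $1\le j\le d$.

The standard Gaussian and the uniform distribution on the ball of radius $\sqrt d$ are $O(1)$-regular.

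**Theorem 1.3.** *For every $\kappa$ there is a constant $C$ with the following property. Let the $x_i$ be i.i.d. from a $\kappa$-regular distribution. Suppose that $n\ge3$, $\|\beta^*\|\le2^n$ and $m\ge Cd^{3/4}n^{1/4}\ln^5n$. Given the data, $m$ and $\kappa$, Algorithm 1 runs in polynomial time. Against every adversary, with probability at least $1-3/n$,*
$$\|\hat\beta-\beta^*\|\le CR\,\ln^{5/2}n.$$

**Remarks.** For Gaussian covariates, these theorems have the following consequences, up to logarithmic factors. The last two concern the range of $m$ in Theorem 1.3.

1. Sub-constant error is possible exactly when $m\gg n^{2/3}+d^{3/4}n^{1/4}$.
2. The bound $\sqrt{nd}/m$ of Chaudhary et al. remains attainable exactly when $m\gtrsim n/d$.
3. The rate of Compton and Schramm remains attainable exactly when $m\gtrsim n/d^{3/5}$. For smaller $m$, the minimax rate is $n/m^{3/2}$, whether or not the variances are revealed.

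For fixed $d$, the values of $m$ for sub-constant error compare as follows, again up to logarithms.

| | Variances chosen first (earlier work) | Variances chosen last (this paper) |
|---|---|---|
| Best estimator | $n^{1/4}$ is the threshold | $n^{2/3}$ is the threshold |
| L1 regression | $n^{1/2}$ suffices | $n^{5/6}$ is necessary |

## 2 Notation and Organization

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_A=\sqrt{v^\top Av}$, and $\ell=\ln n$. Unnumbered constants $c,C$ may change from line to line. They are absolute, except in Appendix C.3, where they may depend on $\kappa$. We let $S$ be a set of exactly $m$ indices with $\sigma_i\le1$.

Besides the Chernoff and Bernstein inequalities, we use the following facts.

**(F1)** Suppose a class of sets has at most $\Pi$ traces on any $2n$ points, and the $x_i$ are i.i.d. from $\mathcal D$. With probability at least $1-\delta$, every set $K$ in the class contains at most $2n\mathcal D(K)+4\ln(4\Pi/\delta)$ of the $x_i$. This follows from Boucheron et al. [2005, Theorem 5.1].

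**(F2)** For vectors $b_i$ in a Hilbert space and independent uniform signs $s_i$,
$$\Pr\Big[\big\|\textstyle\sum_i s_ib_i\big\|\ge t\Big]\le2\exp\Big(-\frac{t^2}{2\sum_i\|b_i\|^2}\Big)$$
[Pinelis, 1994].

**(F3)** If $g$ is uniform on $[-1,1]^N$, $f$ is Lipschitz and $q\ge2$, then
$$\mathbb E|f(g)-\mathbb Ef(g)|^q\le(C\sqrt q)^q\,\mathbb E\|\nabla f(g)\|^q.$$
For Gaussian $g$ this is the Maurey–Pisier inequality [Pisier, 1986]. It transfers to the cube through the coordinatewise contraction $2\Phi-1$, where $\Phi$ is the normal distribution function.

**Organization.** Section 3 presents the lower bounds and Section 4 the algorithm. Appendix A discusses related work and the origins of the techniques. Appendices B and C contain the remaining proofs.

## 3 The Lower Bounds

**Analysis Outline.** The adversary picks a set $T$ of samples and makes all other samples useless. Inside $T$, it hides the reliable samples among moderately noisy ones. Lemma 3.2 gives the resulting bound for every $T$. The two terms of $R$ come from taking $T$ to be a thin slab (Lemma 3.3) and taking $T=[n]$.

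Let $f_s$ be the density of $\mathcal N(0,s^2)$, and let $\mathcal I(f)=\int(f')^2/f$ be the Fisher information. The first lemma is proved in Appendix B.1.

**Lemma 3.1.** *For $0<p\le1$ and $s=p^{-2/3}$, the density $f=pf_1+(1-p)f_s$ has $\mathcal I(f)\le6p^{4/3}$.*

**Lemma 3.2.** *Fix a design, a set $T$ of $N\ge m$ indices, orthonormal vectors $v_1,\dots,v_k$, and positive numbers $\gamma_j\ge\sum_{i\in T}\langle x_i,v_j\rangle^2$. Put*
$$\delta_j^2=\frac{(N/m)^{4/3}}{10^4\,\gamma_j},\qquad \Delta^2=\sum_j\delta_j^2.$$
*Let $\beta^*=\sum_j\omega_j\delta_jv_j$, with independent uniform signs $\omega_j$. There is a random admissible $\sigma$, independent of $\beta^*$, for which every estimator has $\|\hat\beta-\beta^*\|^2\ge\Delta^2/10$ with probability at least $0.28$. If $N=m$, then $\sigma$ is deterministic.*

*Proof.* Let $p=\min(1,8m/N)$. Independently for $i\in T$, set $\sigma_i=1$ with probability $p$ and $\sigma_i=p^{-2/3}$ otherwise. Outside $T$, use a common large value $\bar\sigma$. By Chernoff's bound, $\sigma$ is inadmissible with probability at most $e^{-3m}<0.05$. We correct for this at the end.

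The squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$ is subadditive over products and is at least the squared total variation distance. Between a density $f$ and its translate by $t$, it is at most $t^2\int((\sqrt f)')^2=t^2\mathcal I(f)/4$.

Flipping $\omega_j$ translates $y_i$ by $\pm2\delta_j\langle x_i,v_j\rangle$. By Lemma 3.1, the samples in $T$ contribute at most
$$96(m/N)^{4/3}\delta_j^2\gamma_j<0.01$$
to the squared Hellinger distance. For large $\bar\sigma$, the other samples contribute at most $0.01$. The total variation distance is therefore below $0.2$.

It follows that the sign of $\langle\hat\beta,v_j\rangle$ differs from $\omega_j$ with probability at least $0.4$. Let $W$ be the sum of $\delta_j^2$ over the indices where it differs. Then
$$W\le\|\hat\beta-\beta^*\|^2,\qquad W\le\Delta^2,\qquad \mathbb EW\ge0.4\Delta^2.$$
Hence $W\ge\Delta^2/10$ with probability at least $1/3$. Replacing each inadmissible $\sigma$ by the all-ones vector lowers this probability by at most $0.05$. □

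**Lemma 3.3.** *Under assumption (a) of Theorem 1.1, there are a unit vector $v$ and a set $T$ of size $m$ with*
$$\sum_{i\in T}\langle x_i,v\rangle^2\le Cm^3/n^2.$$
*Under assumption (b), this holds with probability at least $0.99$, with $v$ the first coordinate vector.*

*Proof.* In case (a), at least $n/2$ covariates have norm at most $\sqrt{2d}$. Let $v$ be uniform on the sphere. Since $d\ge2$, a coordinate of $v$ has density at least $c\sqrt d$ on $[-1/\sqrt{2d},1/\sqrt{2d}]$. So there is an absolute $c_1>0$ such that, for $0<s\le1$, the expected number of indices with $|\langle x_i,v\rangle|\le s$ is at least $c_1sn$.

If $m\le c_1n$, take $s=m/(c_1n)$. Some $v$ then has $m$ such indices, and their sum is at most $ms^2$. If $m>c_1n$, take a coordinate vector $v$ with $\sum_i\langle x_i,v\rangle^2\le n$, and any $T$.

In case (b), let $T$ index the $m$ smallest values of $|x_{i1}|$. If $m\le n/20$, the number of indices with $|x_{i1}|\le20m/n$ is binomial with mean at least $13m$. Chernoff's bound gives
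$$\Pr\Big[\max_{i\in T}|x_{i1}|\le20m/n\Big]\ge0.99.\tag{2}$$
If $m>n/20$, use $\Pr[\sum_ix_{i1}^2\le100n]\ge0.99$. □

*Proof of Theorem 1.1.* It suffices to obtain each term of $R$ separately.

For the first term, apply Lemma 3.2 with $k=1$, the pair $(T,v)$ from Lemma 3.3, and $\gamma_1=Cm^3/n^2$. Then $\Delta=\Theta(n/m^{3/2})$. The variances are determined by the design, so revealing them changes nothing.

For the second term, take $T=[n]$ and the coordinate basis. In case (a), put $\gamma_j=\max(n,\sum_ix_{ij}^2)$. Since $\sum_j\gamma_j\le2nd$, we have $d/(2n)\le\sum_j\gamma_j^{-1}\le d/n$. In case (b), put $\gamma_j=Cn$. A chi-squared tail bound and $d\le n$ show that this choice is valid for all $j$ with probability at least $0.99$. In both cases,
$$\Delta^2=\Theta\big((n/m)^{4/3}d/n\big)=\Theta\big((nd^3/m^4)^{1/3}\big).$$

In case (b), the prior on $\beta^*$ does not depend on the design, and $0.99\cdot0.28>1/4$. In both cases, averaging over the prior yields a single $\beta^*$, of norm $\Delta=O(R)$. □

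Theorem 1.2 uses the same slab. A convex loss does not discount large residuals, so the unreliable samples contribute about $\sqrt n$ to the derivative across the slab. The reliable samples supply curvature only $O(m^3/n^2)$ in that direction. Appendix B.2 gives the proof.

## 4 Estimation by Slab Filtering

The main difficulty in Theorem 1.3 is that $n/m^{3/2}$ carries no factor of $\sqrt d$. Even with known variances, the error in the norm defined by the reliable covariates can be of order $\sqrt{d/m}$. A worst-case conversion to the Euclidean norm multiplies this by $n/m$.

To avoid the loss, we locate the few directions in which the reliable samples are thin. We then show that the error in each of these directions is about $\sqrt d$ times smaller than the bound on the whole error vector.

**The Algorithm.** We maintain an intersection of slabs $K_k$ that contains most reliable samples. A matrix $M_k$ stretches the thin directions of $K_k$. In each round, a subroutine either estimates the target or supplies another slab.

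> **Algorithm 1: Slab filtering**
>
> Set $L=\lfloor\log_2n\rfloor+1$, $\Gamma=12\kappa$, $\Lambda=20\kappa^2\ell$ and $\mu=m/(4000\Gamma^2\Lambda L^2)$.
>
> Assign each index independently to a uniformly random batch among $B_0,\dots,B_{L-1}$. Set $K_0=\mathbb R^d$ and $M_0=I$.
>
> For $k=0,\dots,L-1$:
>
> 1. Let $T_k=\{i\in B_k:x_i\in K_k\}$ and $z_i=\Lambda^{-1/2}M_k^{1/2}x_i$. Run Algorithm 2 on $(z_i,y_i)_{i\in T_k}$.
> 2. If it returns an estimate $\hat\theta$, output $\hat\beta=\Lambda^{-1/2}M_k^{1/2}\hat\theta$ and stop.
> 3. If it returns a direction $u$, set $a_{k+1}=\Gamma M_k^{1/2}u$ and
> $$K_{k+1}=K_k\cap\{x:|\langle a_{k+1},x\rangle|\le1\},\qquad M_{k+1}=M_k+a_{k+1}a_{k+1}^\top.$$
>
> If some $|T_k|<\mu$, or no round gives an estimate, output $0$.

For an input of $N$ samples, the subroutine uses
$$\lambda=(\mu/N)^{1/3},\qquad \phi(r)=e^{-r^2/2},\qquad \psi(r)=r\phi(r)+\lambda\int_0^r\phi,\qquad \rho(r)=\int_0^r\psi.$$
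The first part of $\psi$ detects reliable samples when few other residuals are small. When many other residuals are small, the second part extracts information from them.

> **Algorithm 2: Estimate or certify**
>
> Draw independent weights $U_i$ uniformly from $[0,1]$. Define
> $$\mathcal L_w(\theta)=\sum_iU_i\,\rho\big((y_i-\langle z_i,\theta\rangle)/w\big).$$
>
> Set $b=0$. For $w=2^{2n+4},2^{2n+3},\dots,1$:
>
> 1. If the smallest eigenvalue of $w^2\nabla^2\mathcal L_w(b)$ is at most $20\mu$, return a corresponding unit eigenvector $u$.
> 2. Otherwise, replace $b$ by the minimizer of $\mathcal L_w$ on $\{\theta:\|\theta-b\|\le w/8\}$.
>
> Return $\hat\theta=b$.

The subroutine's guarantee requires only upper bounds on the design.

**Proposition 4.1.** *There are absolute constants $C_0,C_1$ with the following property. Let $z_1,\dots,z_N$ be fixed vectors with*
$$\Big\|\sum_{i\in E}z_iz_i^\top\Big\|\le|E|+d\qquad\text{for all }E\subseteq[N].\tag{3}$$
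*Let $y_i=\langle z_i,\theta^*\rangle+\epsilon_i$, where $\|\theta^*\|\le4^n$ and the $\epsilon_i\sim\mathcal N(0,\sigma_i^2)$ are independent. Suppose that $n\ge3$, $\mu\le N\le n$ and*
$$J:=\mu^{4/3}N^{-1/3}\ge C_0d\ell^2.$$
*Fix an orthonormal basis $v_1,\dots,v_d$. With probability at least $1-n^{-2}$, Algorithm 2 returns either*

1. *a unit vector $u$ with $\sum_{i:\sigma_i\le1}\langle z_i,u\rangle^2\le500\mu$, or*
2. *an estimate $\hat\theta$ with $|\langle v_j,\hat\theta-\theta^*\rangle|\le C_1\sqrt{\ell/J}$ for every $j$.*

**Proof Overview.** Near the target, the Hessian of the loss is comparable to a fixed matrix. A small eigenvalue certifies that the reliable samples are thin in some direction. If there is no small eigenvalue, the loss is locally strongly convex and the scale $w$ can be halved (Appendix C.1).

The random weights give the coordinatewise bound. Conditional on the $|\epsilon_i|$, the products $U_i\operatorname{sign}(\epsilon_i)$ are uniform on a cube. The error is an odd function of these products, and the squared gradient of each coordinate has the form of the classical sandwich variance. Fact (F3) then applies (Appendix C.2).

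Finally, $K_k$ has probability at most $2^{-k}$ and still contains $m/2$ samples. So there are only $O(\log n)$ rounds, and $\operatorname{tr}M_k\le d+\widetilde O(\mathcal D(K_k)^{-2})$. These two summands give the two terms of $R$ (Appendix C.3).

## Conclusion and Future Directions

For Gaussian covariates and $m\ge\widetilde\Omega(d^{3/4}n^{1/4})$, letting the variances depend on the design adds $n/m^{3/2}$ to the minimax error, up to logarithms.

We have not determined the logarithmic factors, or the rate for smaller $m$. Another question concerns arbitrary designs. Applied in an eigenbasis, Lemma 3.2 bounds the squared error from below by a constant times
$$\max_{|T|\ge m}\ (|T|/m)^{4/3}\operatorname{tr}\Big[\Big(\sum_{i\in T}x_ix_i^\top\Big)^{-1}\Big].$$
It would be interesting to know for which designs this bound is attainable.

## A Additional Related Work

The conditioning of a matrix after adversarial row deletion is studied under the name of erasure-robust frames [Fickus and Mixon, 2012, Wang, 2014]. The scale in Lemma 3.3 also appears in the analysis of quantile Kaczmarz methods [Haddock et al., 2022]. Hiding reliable samples in a two-scale Gaussian mixture follows Liang and Yuan [2020], and Lemma 3.2 combines this with Assouad's method.

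Our shrinking scale follows Liang and Yuan [2020] and Chaudhary et al. [2026]. Combining narrow and wide residual statistics is the central idea of Compton and Valiant [2024] and Compton and Schramm [2026]. The score $r\phi(r)$ comes from Dennis and Welsch [1978].

Spectral filtering and volume potentials are standard in outlier removal [Dunagan and Vempala, 2004, Diakonikolas and Kane, 2023]. Lei et al. [2016] study coordinates of M-estimators through Poincaré-type inequalities. Randomly weighted losses are a known resampling device [Jin et al., 2001]. Here the weights make such inequalities available with no bound on the variances.

**Prior work and direct comparisons.** The second term of $R$ is the rate of Compton and Schramm [2026], who also prove a nearly matching lower bound. Our contribution is the rate when the variances depend on the design, and in particular the fact that the new term is additive. They also show that convex M-estimators fail at exact recovery when $m\ll\sqrt{nd}$. Theorem 1.2 gives a higher barrier in our model.

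Their algorithm handles symmetric unimodal noise, needs no density bound, and does not need to know $m$. Ours does not have these features. The L1 theorem of Chaudhary et al. allows arbitrary bounded covariates outside $S$, so its hypotheses are incomparable with those of Theorem 1.3.

Diakonikolas et al. [2026] let the distribution of a corrupted response depend on its covariate. In their model, the probability of corruption is below $1/2$ and is the same for all covariates. In ours, the location of the reliable samples depends on the covariates, and their fraction may vanish.

## B Technical Lemmas for Section 3

### B.1 Proof of Lemma 3.1

If $p\ge1/2$, convexity of Fisher information gives $\mathcal I(f)\le1\le6p^{4/3}$.

Otherwise, $f\ge(1-p)f_s\ge f_1/(2s)$, since $s\ge1$. Therefore
$$\mathcal I(f)\le2p^2\int\frac{(f_1')^2}{f}+2(1-p)^2\int\frac{(f_s')^2}{f}\le4p^2s+\frac2{s^2}=6p^{4/3}.\qquad\square$$

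### B.2 Proof of Theorem 1.2

In this proof, $\psi$ denotes the right derivative of the given loss, scaled to have limits $\pm1$. Write $t_i=x_{i1}$, and let $S$ index the $m$ smallest $|t_i|$. Set $\sigma_i=1$ on $S$ and $\sigma_i=\bar\sigma$ elsewhere. Write $\epsilon_i=\sigma_i\xi_i$, with standard normals $\xi_i$ independent of the design. Define
$$G(h)=\sum_it_i\,\psi(\epsilon_i-\langle x_i,h\rangle),$$
and let $G_S$ be the part of the sum over $S$.

Along the first coordinate, increments of the objective at $\beta^*+h$ are integrals of $-G$. It is therefore enough to show that $G$ has one strict sign throughout $\{\|h\|<r\}$, where $r=cn^{5/2}/m^3$.

Put $s=20m/n$, which is at most 1 when $c$ is small. By (2), with probability at least $0.99$ we have $|t_i|\le s$ on $S$. Condition on values $|t_1|,\dots,|t_n|$ with this property. The samples remain independent.

The convolution of $\psi$ with $f_1$ is 1-Lipschitz. Averaging over the signs of the $t_i$ thus gives, for $\|h\|<r$,
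$$|\mathbb EG_S(h)|\le\sum_{i\in S}t_i^2|h_1|\le ms^2r=400c\sqrt n.$$

Next, $\psi$ is a mixture of the functions $2\cdot\mathbf 1[\,\cdot\ge q]-1$. The sets $\{(\epsilon,x):\epsilon-\langle x,h\rangle\ge q\}$ have VC dimension at most $d+2$. Symmetrization and Dudley's entropy bound for VC classes give
$$\mathbb E\sup_h|G_S(h)-\mathbb EG_S(h)|\le Cs\sqrt{md}\le20C\sqrt{cn}.$$
Also, $\mathbb E|\sum_{i\in S}t_i\operatorname{sign}\xi_i|\le s\sqrt m\le20\sqrt{cn}$. For small $c$, Markov's inequality shows that, with conditional probability at least $0.95$,
$$\sup_{\|h\|<r}|G_S(h)|+\Big|\sum_{i\in S}t_i\operatorname{sign}\xi_i\Big|\le\frac{\sqrt n}{20}.\tag{4}$$

Now remove the conditioning. As $\bar\sigma\to\infty$, the function $G-G_S$ converges almost surely, uniformly on the ball, to $\sum_{i\notin S}t_i\operatorname{sign}\xi_i$. Choose $\bar\sigma$ so that the uniform difference is at most $\sqrt n/20$ with probability at least $0.95$.

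Finally, $Z=\sum_{i=1}^nt_i\operatorname{sign}\xi_i$ has law $\mathcal N(0,n)$, so $|Z|>\sqrt n/8$ with probability at least $0.9$. With probability at least $3/4$, all these events hold. Then $|G-Z|\le\sqrt n/10<|Z|$ throughout the ball, as required.

If $m\le cn^{3/4}$, the left side of (4) is at most $2ms\le40c^2\sqrt n$ for every $r$. The same proof then works for any radius. □

## C Analysis of the Slab Filtering Algorithm

In Sections C.1 and C.2 we assume the hypotheses of Proposition 4.1. Put $D=d\ell^2$. Note that $J=\lambda\mu$ and $\lambda^2N=\mu/\lambda$. Moreover,
$$C_0D\le J\le\mu\le N\le n,\qquad D/\lambda\le\mu/C_0.\tag{5}$$
In particular, $n$ and $\mu$ are large when $C_0$ is large.

### C.1 The loss at one scale

Since $\psi'(r)=(1+\lambda-r^2)\phi(r)$, we have
$$|\psi|,|\psi'|\le2,\qquad|\psi''|\le C,\qquad(\psi')^2\le C\phi,\qquad\psi^2\le C(\phi+\lambda^2).$$

Fix $w\ge1$. Let $\eta_i=\epsilon_i/w$ and $\tau_i=(1+\sigma_i^2/w^2)^{-1/2}$. A Gaussian integral gives the first identity below. The second follows by differentiating twice, since $\psi'=\lambda\phi-\phi''$:
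$$\mathbb E\phi(\eta_i-t)=\tau_i\phi(\tau_it),\qquad\mathbb E\psi'(\eta_i-t)=\big(\lambda\tau_i+\tau_i^3(1-\tau_i^2t^2)\big)\phi(\tau_it).\tag{6}$$

Let $\mathcal B=\{h:\|h\|\le1/4\}$, and define
$$F(h)=\mathcal L_w(\theta^*+wh),\qquad V(h)=\sum_i\psi(\eta_i-\langle z_i,h\rangle)^2z_iz_i^\top,$$
$$H=\sum_i(\lambda\tau_i+\tau_i^3)z_iz_i^\top,\qquad A=H+\mu I.$$
The matrices $H$ and $A$ are deterministic.

**Lemma C.1.** *There is an absolute constant $C_2$ such that, for large $C_0$, the following hold with probability at least $1-e^{-20\ell^2}$:*

*(a) $\frac18H-\mu I\preceq\nabla^2F(h)\preceq H+\mu I$ for all $h\in\mathcal B$;*

*(b) $V(h)\preceq C_2A/\lambda$ for all $h\in\mathcal B$;*

*(c) $\|\nabla F(0)\|_{A^{-1}}\le\sqrt\mu/3200$.*

*Proof.* Fix a unit vector $u$ and $h\in\mathcal B$. Let $E$ contain the indices with $|\langle z_i,u\rangle|>2$ or $|\langle z_i,4h\rangle|>2$. If $j$ indices satisfy one given inequality of these two, then (3) gives $4j\le j+d$. Hence $|E|\le d$ and
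$$\sum_{i\in E}\langle z_i,u\rangle^2\le2d.$$
The indices in $E$ thus contribute at most $8d$ in absolute value to each of $u^\top\nabla^2F(h)u$, $u^\top Hu$ and $u^\top V(h)u$.

For (a), put
$$Y=\sum_{i\notin E}U_i\psi'(\eta_i-\langle z_i,h\rangle)\langle z_i,u\rangle^2,\qquad \bar H=\sum_{i\notin E}(\lambda\tau_i+\tau_i^3)\langle z_i,u\rangle^2.$$
Outside $E$ we have $|\langle z_i,h\rangle|\le1/2$. So (6) and $\mathbb EU_i=1/2$ give $\bar H/4\le\mathbb EY\le\bar H/2$.

The summands of $Y$ are independent and bounded by 8. Their total variance is at most
$$C\sum_{i\notin E}\tau_i\langle z_i,u\rangle^4\le4C\bar H/\lambda.$$
By Bernstein's inequality, except with probability $2e^{-30D}$,
$$|Y-\mathbb EY|\le C\sqrt{D\bar H/\lambda}+CD\le\bar H/8+C'D/\lambda.$$
By (5), this proves the quadratic-form version of (a) at $(u,h)$, with $\mu/2$ in place of $\mu$.

For (b), the summands of $u^\top V(h)u$ outside $E$ lie in $[0,16]$. By (6) and (3), the sum of their means is at most
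$$C\sum_i(\tau_i+\lambda^2)\langle z_i,u\rangle^2\le C\big(u^\top Hu/\lambda+2\lambda^2N\big)\le2C\,u^\top Au/\lambda.$$
Except with probability $e^{-30D}$, their sum is at most twice its mean plus $CD$. Since $D\le\mu\le u^\top Au/\lambda$, this proves (b) at $(u,h)$.

By (3) and the bounds on $\psi$, all the quadratic forms involved are $Cn^2$-Lipschitz in $(u,h)$. Take $n^{-3}$-nets of the sphere and of $\mathcal B$, with at most $(3n^3)^{2d}\le e^{8D}$ pairs in total. A union bound proves (a) and (b) everywhere, with failure probability at most $3e^{-22D}$.

For (c), condition on all $|\eta_i|$ and $U_i$. These determine $V(0)$. Because $\psi$ is odd,
$$\nabla F(0)=-\sum_iU_i\psi(\eta_i)z_i$$
is a sum with independent uniform signs. When (b) holds at $0$, the squared $A^{-1}$-norms of its terms sum to at most $\operatorname{tr}(A^{-1}V(0))\le C_2d/\lambda$. By (F2), except with probability $2e^{-30\ell^2}$,
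$$\|\nabla F(0)\|_{A^{-1}}^2\le60C_2D/\lambda\le60C_2\mu/C_0.$$
Taking $C_0$ large completes the proof. □

We will use one consequence of Taylor's theorem. If $\nabla^2F\succeq A/t$ on $\mathcal B$, then every $h\in\mathcal B$ with $F(h)\le F(0)$ satisfies
$$\|h\|\le\|h\|_A/\sqrt\mu\le2t\,\|\nabla F(0)\|_{A^{-1}}/\sqrt\mu.\tag{7}$$

**Lemma C.2.** *Suppose the conclusions of Lemma C.1 hold at every scale of Algorithm 2. Any direction that it returns satisfies item 1 of Proposition 4.1. If it returns an estimate, then at scale $w=1$:*

- *$H\succeq19\mu I$, and $\nabla^2F\succeq A/16$ on $\mathcal B$;*
- *$\hat\theta-\theta^*$ is the unique minimizer of $F$ on $\mathcal B$.*

*Proof.* We maintain $\|b-\theta^*\|\le w/10$ at the start of scale $w$. This holds initially. The matrix tested is then $\nabla^2F$ at a point of $\mathcal B$.

If a direction $u$ is returned, (a) gives $u^\top Hu\le168\mu$. Each sample with $\sigma_i\le1$ has $\tau_i^3\ge2^{-3/2}$. Item 1 follows because $168\cdot2^{3/2}<500$.

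Otherwise, (a) gives $H\succeq19\mu I$. Hence $\nabla^2F\succeq H/8-\mu I\succeq A/16$ on $\mathcal B$. By (c) and (7), the minimizer of $F$ on $\mathcal B$ has norm at most $1/100$.

In the coordinate $h$, the algorithm searches a ball of radius $1/8$ whose center has norm at most $1/10$. That ball lies in $\mathcal B$ and contains this minimizer. The new iterate is therefore within $w/100$ of $\theta^*$, which preserves the invariant when $w$ is halved. □

### C.2 The error in a fixed direction

**Lemma C.3.** *Let $w=1$, suppose that $H\succeq19\mu I$, and fix a unit vector $v$. Outside an event of probability $n^{-4}$, the conclusions of Lemma C.1 imply that the minimizer $\hat h$ of $F$ on $\mathcal B$ satisfies $|\langle v,\hat h\rangle|\le C_1\sqrt{\ell/J}$.*

*Proof.* Write $\epsilon_i=s_i\alpha_i$, where $\alpha_i=|\epsilon_i|$ and the $s_i$ are independent uniform signs. The vector $g=(s_iU_i)_i$ is uniform on $[-1,1]^N$ and independent of $\alpha$. Since $\rho$ is even, $F$ equals
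$$F_g(h)=\sum_i\Big[g_i^+\rho(\alpha_i-\langle z_i,h\rangle)+g_i^-\rho(\alpha_i+\langle z_i,h\rangle)\Big],$$
where $g_i^\pm=\max(\pm g_i,0)$. This formula defines $F_g$ for all $g\in\mathbb R^N$, and $F_{-g}(h)=F_g(-h)$.

*A symmetric good set.* The matrix $W(h)=V(h)+V(-h)$ depends on the noise only through $\alpha$. Fix $\alpha$. If $W\preceq2C_2A/\lambda$ throughout $\mathcal B$, let $\mathcal G$ be the set of $g\in[-1,1]^N$ with
$$\nabla^2F_g\succeq A/16\ \text{ on }\mathcal B,\qquad\|\nabla F_g(0)\|_{A^{-1}}\le\sqrt\mu/3200.$$
Otherwise, let $\mathcal G$ be empty. The set $\mathcal G$ is closed and symmetric. The conclusions of Lemma C.1 imply $g\in\mathcal G$, so $\Pr[g\notin\mathcal G]\le e^{-20\ell^2}$ over $(\alpha,g)$.

Let $\mathcal O=\{g:\operatorname{dist}(g,\mathcal G)<2n^{-2}\}$. By (3), moving $g$ by $2n^{-2}$ changes the Hessian and gradient of $F_g$ by $O(1/n)$ in norm. So for $g\in\mathcal O$,
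$$\nabla^2F_g\succeq A/32\ \text{ on }\mathcal B,\qquad\|\nabla F_g(0)\|_{A^{-1}}\le\sqrt\mu/1600.$$
By (7), the unique minimizer $\hat h(g)$ on $\mathcal B$ has norm at most $1/25$. It is therefore a stationary point.

The map $\hat h$ is odd on $\mathcal O$. It is also Lipschitz, because $F_g$ is strongly convex on $\mathcal B$ and $\nabla F_g$ is Lipschitz in $g$.

*The gradient of the minimizer.* Suppose $g\in\mathcal O$ has no zero coordinate, and put $Q=\nabla^2F_g(\hat h(g))$. Differentiating the stationarity equation gives
$$\frac{\partial\hat h}{\partial g_i}=\psi\big(\alpha_i-\operatorname{sign}(g_i)\langle z_i,\hat h\rangle\big)\,Q^{-1}z_i.$$
Since $\mu I\preceq A\preceq32Q$,
$$\|\nabla_g\langle v,\hat h\rangle\|^2\le v^\top Q^{-1}W(\hat h)Q^{-1}v\le\frac{64C_2}{\lambda}\,v^\top Q^{-1}v\le\frac{2048C_2}{J}.\tag{8}$$

*Concentration.* Define
$$\chi(g)=\big(1-n^2\operatorname{dist}(g,\mathcal G)\big)_+,\qquad f(g)=\chi(g)\langle v,\hat h(g)\rangle,$$
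with $f=0$ outside $\mathcal O$. The function $f$ is Lipschitz and odd, so its mean given $\alpha$ is zero.

The cutoff $\chi$ attains its maximum on $\mathcal G$, so its gradient vanishes there wherever it exists. By (8), almost everywhere,
$$\|\nabla f\|\le CJ^{-1/2}+n^2\,\mathbf 1[g\notin\mathcal G].$$
Apply (F3) with $q=4\ell$, and then integrate over $\alpha$. This gives
$$(\mathbb E|f|^q)^{1/q}\le C\sqrt\ell\,\big(J^{-1/2}+n^2e^{-5\ell}\big)\le C'\sqrt{\ell/J}.$$
By Markov's inequality, $|f|\le3C'\sqrt{\ell/J}$ except with probability $3^{-q}\le n^{-4}$. On $\mathcal G$ we have $f=\langle v,\hat h\rangle$. □

*Proof of Proposition 4.1.* Apply Lemma C.1 at all $2n+5$ scales, and then apply Lemma C.2. If the deterministic condition $H\succeq19\mu I$ fails at scale 1, the algorithm returns a valid direction. If it holds, also apply Lemma C.3 to each $v_j$. The total failure probability is at most
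$$(2n+5)e^{-20\ell^2}+dn^{-4}\le n^{-2}.\qquad\square$$

### C.3 Proof of Theorem 1.3

For a large enough constant in the theorem, its hypothesis forces both $n$ and $m/(d\ell^4)$ to exceed any given constant depending on $\kappa$. In particular, $L\le2\ell$.

Let $\mathcal K$ be the class of intersections of at most $L$ slabs $\{x:|\langle a,x\rangle|\le1\}$. For a region $K$, write $S(K)=\{i\in S:x_i\in K\}$.

**Lemma C.4.** *With probability at least $1-2/n-n^{-3}$, the following hold.*

*(i) $\|\sum_{i\in E}x_ix_i^\top\|\le8\kappa^2\ell(|E|+d)$ for all $E\subseteq[n]$.*

*(ii) Every $K\in\mathcal K$ contains at most $2n\mathcal D(K)+m/4$ covariates.*

*(iii) For every batch $B_k$, every $K\in\mathcal K$ and every $K'\in\mathcal K\cup\{\emptyset\}$,*
$$|S(K\setminus K')\cap B_k|\ge\frac{|S(K\setminus K')|}{2L}-\frac{m}{8L^2}.$$

*Proof.* For a fixed set $E$ of size $j\ge1$ and a unit vector $u$, regularity gives
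$$\Pr\Big[\sum_{i\in E}\langle x_i,u\rangle^2>4\kappa^2\ell(j+d)\Big]\le2^jn^{-4(j+d)}.$$
The operator norm is at most twice the maximum over a $1/4$-net of size $9^d$. A union bound over the net, the at most $n^j$ sets, and $j$ proves (i), with failure probability at most $n^{-3}$.

By Sauer's lemma for halfspaces, $\mathcal K$ has at most $(2n+1)^{2L(d+1)}=e^{O(d\ell^2)}$ traces on $2n$ points. Fact (F1) with $\delta=1/n$ gives (ii).

For (iii), condition on the design and $S$. There are $e^{O(d\ell^2)}$ distinct sets $S(K\setminus K')$. Each meets $B_k$ in a binomial number $Y$ of indices, and Chernoff's bound gives $\Pr[Y<\mathbb EY/2-t]\le e^{-t}$. Take $t=Cd\ell^2\le m/(8L^2)$. A union bound gives failure probability at most $1/n$. □

**Lemma C.5.** *Let $K=\{x:|\langle a_j,x\rangle|\le1\text{ for all }j\le k\}$ and $M=I+\sum_{j\le k}a_ja_j^\top$, where $k\le L$. Put $p=\mathcal D(K)$. Then*
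$$p\le(6\kappa)^k(\det M)^{-1/2},\qquad\operatorname{tr}M\le d+4\kappa^2k/p^2.$$
*If Lemma C.4(i) holds, the vectors $z_i=\Lambda^{-1/2}M^{1/2}x_i$ with $x_i\in K$ satisfy (3).*

*Proof.* The matrix $M-I$ has rank at most $k$. Let $\nu_1,\dots,\nu_r$ be those of its eigenvalues that are at least 1. Then $\det M\le2^k\prod_j\nu_j$.

On $K$ we have $x^\top(M-I)x\le k$. The density bound on the span of the corresponding $r$ eigenvectors gives
$$p\le e^{k/2}\,\mathbb Ee^{-x^\top(M-I)x/2}\le e^{k/2}\prod_{j\le r}\kappa\sqrt{2\pi/\nu_j}\le(6\kappa)^k(\det M)^{-1/2}.$$

The one-dimensional density bound gives $p\le2\kappa/\|a_j\|$ for each $j$. Since $\operatorname{tr}M=d+\sum_j\|a_j\|^2$, the trace bound follows.

For the last claim, let $P=[I,a_1,\dots,a_k]$, so that $M=PP^\top$. For a unit vector $u$, the vector $P^\top M^{-1/2}u$ also has norm 1. Hence
$$M^{1/2}u=u_0+\sum_jt_ja_j\qquad\text{with}\qquad\|u_0\|^2+\sum_jt_j^2=1.$$
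For $x\in K$, this implies $\langle M^{1/2}u,x\rangle^2\le2\langle u_0,x\rangle^2+2k$. The sum over a set $E$ of such samples is at most
$$16\kappa^2\ell(|E|+d)+2k|E|\le\Lambda(|E|+d).\qquad\square$$

**Retaining the reliable samples.** Condition on the design, the variances and the batches, and assume the conclusions of Lemma C.4. We prove by induction that
$$|S(K_k)|\ge m\Big(1-\frac{k}{2L}\Big)\ge\frac m2.\tag{9}$$
This holds for $k=0$. Suppose it holds at the start of round $k$.

By (iii), $N=|T_k|\ge m/(8L)\ge\mu$. Since $\mu=\Theta(m/\ell^3)$, the hypothesis on $m$ gives
$$J\ge\mu^{4/3}n^{-1/3}\ge C_0d\ell^2.$$
The transformed target $\theta^*=\Lambda^{1/2}M_k^{-1/2}\beta^*$ has norm at most $4^n$. Lemma C.5 gives (3).

The set $K_k$ and the matrix $M_k$ depend only on the noise and weights of earlier batches. After conditioning on these, we may apply Proposition 4.1 with an eigenbasis of $M_k$. Over all rounds, this adds at most $Ln^{-2}$ to the failure probability. The total remains below $3/n$.

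If round $k$ returns a direction, then
$$|S(K_k\setminus K_{k+1})\cap B_k|\le\sum_{i\in S\cap T_k}\langle a_{k+1},x_i\rangle^2\le500\Gamma^2\Lambda\mu=\frac{m}{8L^2}.$$
By (iii), $|S(K_k\setminus K_{k+1})|\le m/(2L)$. This proves (9) for $k+1$.

**Termination.** Let $p_k=\mathcal D(K_k)$. From (9) and (ii),
$$p_k\ge\frac{m}{8n}\ge\frac1n,\qquad|\{i:x_i\in K_k\}|\le4np_k.\tag{10}$$
Since $M_{k+1}=M_k^{1/2}(I+\Gamma^2uu^\top)M_k^{1/2}$, we have $\det M_k=(1+\Gamma^2)^k$. Lemma C.5 then gives $p_k\le2^{-k}$. As $2^{-L}<1/n$, the set $K_L$ cannot be reached. Some round $k<L$ therefore returns an estimate.

**Final error bound.** Expand the error of that round in the eigenbasis of $M_k$. Proposition 4.1, Lemma C.5 and (10) give
$$\begin{aligned}
\|\hat\beta-\beta^*\|^2&\le\frac{C_1^2\,\ell\,\operatorname{tr}M_k}{\Lambda J}
\le\frac{C\ell^4}{m^{4/3}}\,(np_k)^{1/3}\Big(d+\frac{\ell}{p_k^2}\Big)\\
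&\le\frac{C\ell^5}{m^{4/3}}\Big(dn^{1/3}+n^{1/3}\Big(\frac nm\Big)^{5/3}\Big)
= C\ell^5\Big(\frac{dn^{1/3}}{m^{4/3}}+\frac{n^2}{m^3}\Big)\le C\ell^5R^2.
\end{aligned}$$

**Running time.** We count real arithmetic operations, symmetric eigendecompositions, and evaluations of $\psi$ and $\psi'$. There are $O(n\log n)$ scales in total over all rounds.

On the events above, each minimization is over a ball on which the loss is strongly convex with condition number $O(n)$. Projected gradient descent reaches distance $w/n$ from the minimizer in $O(n\log n)$ steps. This accuracy preserves the invariant in Lemma C.2. At the last scale, it adds at most $1/n\le J^{-1/2}$ to each coordinate error.

Using this fixed number of steps makes the running time polynomial on every input. This completes the proof of Theorem 1.3. □
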